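# The Performance Ratio of 2-Opt in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a normed space of fixed dimension, a 2-optimal tour on $n$ points is within a factor $O(\log n)$ of the shortest tour, but the known constant is at least exponential in the dimension. We ask what is left of this guarantee when the dimension is unrestricted. Under the $L_1$ norm, and in every metric of negative type, the worst-case ratio is $O(\log^2 n)$. It is not $O(\log n)$: in Hamming cubes it is $\Omega((\log n)^{1.26})$. Under $L_p$, for fixed $1<p<\infty$, it is $O(\log n)$ regardless of dimension. For fixed $1\le p\le 2$ we also find exactly how far distances may deviate from $L_p$. On metrics within a fixed distortion $D$ of $L_p$, the ratio is at most polylogarithmic if $D\le 2^{1-1/p}$. Otherwise it is at least a fixed power of $n$, for infinitely many $n$.

## 1 Introduction

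The 2-opt algorithm for the traveling salesman problem replaces two edges of a tour by two others for as long as this shortens the tour. A tour at which it can stop is called *2-optimal*. The *worst-case performance ratio* of 2-opt on a class of instances is the largest factor by which a 2-optimal tour on $n$ points can exceed the shortest tour.

Chandra, Karloff and Tovey [6] bounded this ratio by $4\sqrt n$ in arbitrary metric spaces, and by $O(\log n)$ under any fixed norm on $\mathbb R^m$. Their second proof sorts the edges by direction into narrow cones, so its constant is at least exponential in $m$. It gives nothing when $m$ is a large multiple of $\log n$, as is usual when, for example, binary strings are to be ordered by Hamming distance. This paper studies whether the geometric guarantee comes from low dimension or from the shape of the norm. We divide the question into two parts.

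**Dimension: is there a bound that does not depend on it?** Hougardy, Zaiser and Zhong [9] determined the ratio for general metrics to be $\sqrt{n/2}$. This settles the case of $L_\infty$, which contains every finite metric. In the plane the ratio is $\Theta(\log n/\log\log n)$, by Brodowsky and Hougardy [3] for $L_2$ and by Brodowsky, Hougardy and Zhong [4] for the other $L_p$ norms with $p<\infty$. The result closest in spirit to ours is Zhong's polylogarithmic bound for touring all vertices of an unweighted graph [13], but it does not apply to arbitrary subsets of a cube. For $L_1$ in unrestricted dimension we know of no published bounds better than $\Omega(\log n/\log\log n)$ and $O(\sqrt n)$. We prove the following, with all constants independent of the dimension.

- Under $L_1$, and in every metric of negative type, the ratio is $O(\log^2 n)$.
- For subsets of Hamming cubes the worst-case ratio is $\Omega((\log n)^{\log_3 4})$, where $\log_3 4=1.26\ldots$
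- Under $L_p$, for fixed $1<p<\infty$, the ratio is $O(\log n)$.

Thus $p=1$ is the only finite $p$ for which the logarithmic bound of [6] has no dimension-free form. We do not determine the exact exponent of $\log n$ under $L_1$.

**Stability: what if the distances are only approximately those of $L_p$?** We know of no earlier result on this question. Approximating the distances does not preserve 2-optimality, so the usual embedding arguments do not apply. Fix $1\le p\le2$ and $D\ge1$, and consider the metrics that agree with an $L_p$ metric up to a factor $D$.

- If $D<2^{1-1/p}$, the ratio is $O(\log n)$.
- If $D=2^{1-1/p}$, the ratio is $O(\log^{10}n)$.
- If $D>2^{1-1/p}$, there is a $c>0$ such that the worst-case ratio is at least $n^c$ for infinitely many $n$. The bad instances lie in normed spaces of dimension $O(\log n)$.

The threshold for Euclidean distances is therefore $\sqrt2$. The threshold for $L_1$ is $1$: changing that norm by an arbitrarily small fixed factor can raise the ratio from polylogarithmic to polynomial.

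Our upper bounds hold for every 2-optimal tour, and hence for $k$-opt for all $k\ge2$. The lower bounds concern 2-opt only.

## 2 Preliminaries

Throughout, $(V,d)$ is a metric space with $n\ge4$ points, called *cities*. The length of a tour $T$ is $wt(T)$, and $\mathrm{opt}$ is the length of a shortest tour. Recall that $\mathrm{opt}$ is at most twice the weight of any spanning tree, and at least twice any single distance.

We orient each tour and call its edges *arcs*. The arc $(t,h)$ has *tail* $t$ and *head* $h$. Two arcs $(t,h)$ and $(t',h')$ are *compatible* if

$$d(t,t')+d(h,h')\ \ge\ d(t,h)+d(t',h'). \tag{1}$$

A tour is 2-optimal exactly when every two distinct arcs of it are compatible. The reverse of a 2-optimal tour is 2-optimal.

As in [9, 13], we lay a shortest tour out on an oriented circle $\Gamma$ of circumference $\mathrm{opt}$, with consecutive cities separated by their distance. Two cities in an interval of $\Gamma$ of length $\rho$ are then at distance at most $\rho$.

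We write $\|\cdot\|_p$ for the $L_p$ norm and $\|\cdot\|$ for the Euclidean norm. A metric has *negative type* if there is a map $\varphi$ from $V$ to a Euclidean space with $\|\varphi(x)-\varphi(y)\|^2=d(x,y)$ for all $x,y$.

**Fact 2.1** (Schoenberg [11]). *Let $1\le p\le2$ and let $X\subset\mathbb R^m$ be finite. There is a map $\varphi$ from $X$ to a Euclidean space with $\|\varphi(x)-\varphi(y)\|^2=\|x-y\|_p^p$ for all $x,y\in X$. In particular, $L_1$ metrics have negative type.*

Both lower bounds use a device from [6, Lemma 3.6]. We take an Euler circuit of a graph and create a separate city for each visit to a vertex. Our graphs are connected digraphs that contain the reverse of each of their arcs, so they have directed Euler circuits.

## 3 Bounds on the Performance Ratio Under $L_1$

### 3.1 The Upper Bound

**Theorem 3.1.** *If $(V,d)$ has negative type and $T$ is a 2-optimal tour, then $wt(T)\le 10^6(\ln n)^2\cdot\mathrm{opt}$.*

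We first outline the proof. By (1), arcs with nearby tails are nearly orthogonal after the map $\varphi$. In high dimension this does not limit their number, since a point of a cube has as many orthogonal edges as there are coordinates. However, only a few nearly orthogonal arcs can lead toward places where the cities are denser. We therefore define a density at each scale and charge every arc to its less dense end. The number of arcs charged near a city is controlled by the rate at which the density there grows with the scale. These rates sum to $O(\log n)$ over all scales. The argument can be viewed as a robust, multiscale relative of the edge-isoperimetric inequality for the cube [8].

For $\ell>0$ and $x\in V$, define

$$G_\ell(x)=\sum_{y\in V}e^{-d(x,y)/\ell},\qquad P_{x,\ell}(y)=\frac{e^{-d(x,y)/\ell}}{G_\ell(x)},\qquad \delta_\ell(x)=\sum_{y\in V}P_{x,\ell}(y)\,\frac{d(x,y)}{\ell}.$$

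Note that $1\le G_\ell(x)\le n$ and that $P_{x,\ell}$ is a probability distribution on $V$.

**Lemma 3.2.**

1. *For every city $x$, $\sum_{j\in\mathbb Z}\delta_{2^j}(x)\le2\ln n$.*
2. *If $d(x,x')\le\ell/400$, then $1+\delta_\ell(x')\le2(1+\delta_\ell(x))$.*

**Proof.** Draw $y$ from $P_{x,\ell}$. By Jensen's inequality,

$$\frac{G_{2\ell}(x)}{G_\ell(x)}=E\big[e^{d(x,y)/(2\ell)}\big]\ge e^{\delta_\ell(x)/2}.$$

Take logarithms and sum over $\ell=2^j$. The sum telescopes, which proves the first statement.

For the second, let $\theta=1/400$. Moving from $x$ to $x'$ changes each term of $G_\ell$ by a factor between $e^{-\theta}$ and $e^\theta$. Hence $P_{x',\ell}\le e^{2\theta}P_{x,\ell}$, and

$$\delta_\ell(x')\le e^{2\theta}(\delta_\ell(x)+\theta)\le2\delta_\ell(x)+1.\qquad\blacksquare$$

Let $\ell$ be an integer power of 2. An *$\ell$-arc* is an arc of $T$ whose length lies in $(\ell/2,\ell]$. An $\ell$-arc $(t,h)$ is *rising* if $G_\ell(h)\ge G_\ell(t)$. The next lemma is the main step.

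**Lemma 3.3.** *Let $x\in V$, let $\delta=\delta_\ell(x)$, and let $r=\ell/(200(1+\delta))$. At most $100\,\delta$ rising $\ell$-arcs have their tails within distance $r$ of $x$.*

**Proof.** Rescale so that $\ell=1$, and write $G=G_1$. Then $r\le1/200$. Let $(t_1,h_1),\dots,(t_s,h_s)$ be the arcs in question, and assume $s\ge1$. Put

$$a_i=\varphi(h_i)-\varphi(x),\qquad \lambda_i=\|a_i\|^2=d(x,h_i).$$

Since $\lambda_i$ differs from $d(t_i,h_i)$ by at most $r$, we have $0.495\le\lambda_i\le1.005$.

We first show that the $a_i$ are nearly orthogonal. For $i\ne j$, inequality (1) gives

$$d(h_i,h_j)\ge d(t_i,h_i)+d(t_j,h_j)-2r\ge\lambda_i+\lambda_j-4r.$$

Therefore $\langle a_i,a_j\rangle=\frac12(\lambda_i+\lambda_j-d(h_i,h_j))\le2r$, and

$$\Big\|\sum_i a_i\Big\|^2\le1.005\,s+2rs^2. \tag{2}$$

Next we use the fact that the arcs are rising. Draw $y$ from $P_{x,1}$ and let

$$b_i(y)=\langle a_i,\varphi(y)-\varphi(x)\rangle=\tfrac12\big(\lambda_i+d(x,y)-d(h_i,y)\big).$$

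By the triangle inequality, $0\le b_i(y)\le\lambda_i$. We also have $G(h_i)\ge G(t_i)\ge e^{-r}G(x)$. Bounding the convex function $b\mapsto e^{2b-\lambda_i}$ by its chord on $[0,\lambda_i]$, we get

$$e^{-r}\le\frac{G(h_i)}{G(x)}=E\big[e^{2b_i(y)-\lambda_i}\big]\le e^{-\lambda_i}+\frac{e^{\lambda_i}-e^{-\lambda_i}}{\lambda_i}\,E[b_i(y)].$$

In our range, $e^{-r}-e^{-\lambda_i}\ge0.38$ and $(e^{\lambda_i}-e^{-\lambda_i})/\lambda_i\le2.4$. So $E[b_i(y)]\ge1/7$ for every $i$.

Finally, sum over $i$ and apply the Cauchy–Schwarz inequality:

$$\frac s7\le E\Big\langle\sum_ia_i,\ \varphi(y)-\varphi(x)\Big\rangle\le\Big\|\sum_ia_i\Big\|\cdot E\sqrt{d(x,y)}\le\Big\|\sum_ia_i\Big\|\sqrt\delta.$$

Since $2r\delta\le1/100$, squaring and using (2) gives $s^2/49\le1.005\,\delta s+s^2/100$. Hence $s\le100\,\delta$. ∎

**Proof of Theorem 3.1.** For $z\in\Gamma$, let $\pi(z)$ be the last city at or before $z$. To each rising $\ell$-arc $e=(t,h)$ assign the half-open interval $W_e\subset\Gamma$ that starts at $t$ and has length

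$$\rho_e=\frac{\ell}{400(1+\delta_\ell(t))}.$$

This interval fits in $\Gamma$ because $\ell<2d(t,h)\le\mathrm{opt}$.

Let $z\in W_e$ and $x=\pi(z)$. Then $d(x,t)\le\rho_e\le\ell/400$. By Lemma 3.2, the numbers $1+\delta_\ell(x)$ and $1+\delta_\ell(t)$ are within a factor 2 of each other. This has two consequences. First,

$$d(t,h)\le\ell=400(1+\delta_\ell(t))\,\rho_e\le800\int_{W_e}\big(1+\delta_\ell(\pi(z))\big)\,dz.$$

Second, $d(x,t)\le\ell/(200(1+\delta_\ell(x)))$. By Lemma 3.3, each $z$ therefore lies in $W_e$ for at most $100\,\delta_\ell(\pi(z))$ rising $\ell$-arcs $e$.

It follows that the rising $\ell$-arcs have total length at most

$$80000\int_\Gamma\Big(\delta_\ell(\pi(z))+\delta_\ell(\pi(z))^2\Big)\,dz.$$

Now sum over $\ell=2^j$. By Lemma 3.2, for each $z$ the integrands sum to at most $2\ln n+4\ln^2n\le6\ln^2n$. So all rising arcs together have length at most $480000(\ln n)^2\,\mathrm{opt}$.

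An arc that is not rising becomes rising when $T$ is reversed. The same bound therefore holds for the remaining arcs. ∎

### 3.2 A Lower Bound for 2-Opt in the Hamming Cube

**Theorem 3.4.** *For every $n\ge64$ there are $n$ distinct points in some cube $\{0,1\}^m$ and a tour $T$ on them, 2-optimal under $L_1$, such that*

$$\frac{wt(T)}{\mathrm{opt}}\ge\frac1{50}(\log_2n)^{\log_34}.$$

An Euler circuit of the $q$-dimensional cube gives a ratio of order $q$, which is only logarithmic in the number of cities. We will obtain order $q^2$ by using $q$ different systems of $q$ directions. These are parallel classes of lines in an affine plane of order $q$. Lines from different classes overlap in one point, and we pay for that overlap by putting the classes on different levels. The number of cities stays small because, in characteristic 2, the $q^2$ lines span far fewer than $q^2$ dimensions.

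Let $g\ge1$ be the largest integer with $2\cdot3^g\le\log_2n$, and let $q=2^g$. A *line of slope $a$* is a set $\{(u,v)\in\mathbb F_q^2: v=au+b\}$, where $a,b\in\mathbb F_q$. We identify subsets of $\mathbb F_q^2$ with binary vectors of length $q^2$. We write $\oplus$ for addition modulo 2 and $|c|$ for Hamming weight. Let $C$ be the binary code spanned by the $q^2$ lines.

The following lemma is classical; see [1, 10]. The same rank bound underlies the lifted codes of [7]. We include the short proof.

**Lemma 3.5.** *The code $C$ has dimension at most $3^g$, and every nonzero word of $C$ has weight at least $q$.*

**Proof.** As a function from $\mathbb F_q^2$ to $\mathbb F_q$, the indicator of a line is

$$1+(v+au+b)^{q-1}=1+\prod_{i=0}^{g-1}\big(v^{2^i}+a^{2^i}u^{2^i}+b^{2^i}\big).$$

This is a linear combination of the $3^g$ monomials obtained by choosing one of $1,u^{2^i},v^{2^i}$ for each $i$. A binary matrix has the same rank over $\mathbb F_2$ as over $\mathbb F_q$, so $\dim C\le3^g$.

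Every word of $C$ is given by a polynomial of total degree at most $q-1$. A nonzero polynomial of that degree has at most $(q-1)q$ zeros in $\mathbb F_q^2$, which proves the bound on weights. ∎

Number the slopes $0,\dots,q-1$ in any way. Let $X=C\times\{0,\dots,q-1\}$, with distance

$$d_0\big((c,j),(c',j')\big)=|c\oplus c'|+|j-j'|.$$

If $j$ is written in unary, this is a Hamming distance. We put two kinds of arcs on $X$.

- A *horizontal* arc goes from $(c,j)$ to $(c\oplus L,j)$, for each line $L$ with slope number $j$. There are $q^2|C|$ of these, each of length $q$.
- A *vertical* arc goes from $(c,j)$ to $(c,j\pm1)$, whenever that point is in $X$. There are $2(q-1)|C|$ of these, each of length 1.

This digraph contains the reverse of each of its arcs. It is connected because the lines span $C$.

**Claim 3.6.** *Any two distinct arcs are compatible under $d_0$.*

**Proof.** Let the tails be $(c,j)$ and $(c',j')$, and let $\Sigma$ be the left side of (1).

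**Case 1:** Both arcs are horizontal, with lines $L$ and $L'$. We need $\Sigma\ge2q$, and we have

$$\Sigma=2|j-j'|+|c\oplus c'|+|c\oplus c'\oplus L\oplus L'|\ \ge\ 2|j-j'|+|L\oplus L'|.$$

If $j\ne j'$, the lines meet in exactly one point, so $\Sigma\ge2+(2q-2)$. If $j=j'$ and $L\ne L'$, the lines are disjoint, so $\Sigma\ge2q$. If $L=L'$, then $j=j'$ and $c\ne c'$, so $\Sigma=2|c\oplus c'|\ge2q$ by Lemma 3.5.

**Case 2:** The first arc is horizontal, with line $L$, and the second is vertical. The codewords contribute $|c\oplus c'|+|c\oplus L\oplus c'|\ge q$ to $\Sigma$. The levels contribute $|j-j'|+|j-(j'\pm1)|\ge1$. So $\Sigma\ge q+1$.

**Case 3:** Both arcs are vertical. If they share their tail or their head, their other ends are at distance 2. Otherwise both terms of $\Sigma$ are at least 1. So $\Sigma\ge2$. ∎

**Proof of Theorem 3.4.** The number of arcs is at most

$$2q^2|C|\le2^{3^g+2g+1}\le2^{2\cdot3^g}\le n.$$

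Take an Euler circuit, and repeat one of its points consecutively until we have a cyclic sequence $x_1,\dots,x_n$. An added arc of length 0 is compatible with every arc, by the triangle inequality.

Let $M=4n$. The city $v_i$ is the binary string that consists of $M$ copies of $x_i$ followed by the $i$th unit vector of length $n$. The cities are distinct, and

$$d(v_i,v_j)=M\,d_0(x_i,x_j)+2\qquad(i\ne j).$$

Let $T=(v_1,\dots,v_n,v_1)$. Passing from $d_0$ to $d$ multiplies both sides of (1) by $M$ and adds 4 to each. By Claim 3.6, $T$ is 2-optimal. Its horizontal arcs alone give $wt(T)\ge Mq^3|C|$.

The space $X$ has a spanning tree of weight less than $2q|C|$. It consists of the $|C|$ vertical paths, together with $|C|-1$ edges of length $q$ that join points of level 0 differing by a line of any slope. Hence the cities have a spanning tree of weight at most $2Mq|C|+2n$, and

$$\mathrm{opt}\le4Mq|C|+4n\le5Mq|C|.$$

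The ratio is therefore at least $q^2/5=(3^g)^{\log_34}/5$. The theorem follows because $3^g>\frac16\log_2n$ and $6^{\log_34}<10$. ∎

## 4 Bounds on Performance Ratios for Metrics Close to $L_p$

We say that $(V,d)$ has *$L_p$-distortion at most $D$* if, for some $m$, there is a map $f:V\to\mathbb R^m$ with

$$\|f(x)-f(y)\|_p\le d(x,y)\le D\,\|f(x)-f(y)\|_p\qquad\text{for all }x,y\in V.$$

Let $D_p=2^{\min\{1/p,\,1-1/p\}}$. For $1\le p\le2$ this equals $2^{1-1/p}$.

### 4.1 The Upper Bounds

Both bounds in this subsection use a routine count over length classes, like the one in [13].

**Lemma 4.1.** *Let $T$ be a tour, let $0<\eta<1$, and let $s>0$. Suppose that for every $\ell>0$ we can mark one end of each arc of length in $((1-\eta)\ell,\ell]$ so that, for each city $x$, at most $s$ of these arcs have their marked end within $\eta\ell$ of $x$. Then*

$$wt(T)\le(1+4s\eta^{-2}\ln n)\,\mathrm{opt}.$$

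**Proof.** Let $J=\lceil\eta^{-1}\ln n\rceil\le2\eta^{-1}\ln n$, and consider $\ell=(1-\eta)^j\,\mathrm{opt}$ for $0\le j<J$. Cut $\Gamma$ into at most $2\,\mathrm{opt}/(\eta\ell)$ intervals of length at most $\eta\ell$. Each interval contains the marked ends of at most $s$ arcs of the class. So the class has total length at most $2s\cdot\mathrm{opt}/\eta$.

An arc in none of the $J$ classes has length at most $\mathrm{opt}/n$. These arcs contribute at most $\mathrm{opt}$ in all. ∎

We also need a standard inequality; see Williams and Wells [12].

**Fact 4.2.** *For $1\le p<\infty$ and $z_1,\dots,z_s\in\mathbb R^m$,*

$$\Big(\frac1{s^2}\sum_{i,j}\|z_i-z_j\|_p^p\Big)^{1/p}\le\frac2{D_p}\Big(\frac1s\sum_i\|z_i\|_p^p\Big)^{1/p}.$$

It suffices to check this for scalars. With uniform probability measures, the map $(z_i)\mapsto(z_i-z_j)$ has norm at most 2 for $p=1$ and $p=\infty$, and at most $\sqrt2$ for $p=2$. The Riesz–Thorin theorem gives the other values of $p$.

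**Theorem 4.3.** *Let $1<p<\infty$ and $1\le D<D_p$. There is a constant $c_{p,D}$ such that every 2-optimal tour in a metric of $L_p$-distortion at most $D$ has length at most $c_{p,D}\ln n\cdot\mathrm{opt}$. In particular this holds for $L_p$ itself, in every dimension.*

**Proof.** Choose $0<\eta<1/2$ so small that

$$\gamma=\frac{D(1+\eta)}{D_p(1-2\eta)}<1.$$

Mark the tail of every arc. Suppose $s\ge1$ arcs $(t_i,h_i)$ have lengths in $((1-\eta)\ell,\ell]$ and tails within $\eta\ell$ of $x$. By the triangle inequality and (1),

$$(1-2\eta)\ell\le d(x,h_i)\le(1+\eta)\ell,\qquad d(h_i,h_j)\ge2(1-2\eta)\ell\quad(i\ne j). \tag{3}$$

Applying Fact 4.2 to $z_i=f(h_i)-f(x)$ gives $(1-1/s)^{1/p}\le\gamma$. Hence $s\le1/(1-\gamma^p)$, and Lemma 4.1 applies. ∎

At $D=D_p$ this argument gives no bound on $s$. For $p\le2$ we can use rising arcs again, with a different density.

**Theorem 4.4.** *Let $1\le p\le2$. Every 2-optimal tour in a metric of $L_p$-distortion at most $2^{1-1/p}$ has length $O(\log^{10}n)\cdot\mathrm{opt}$. The implied constant is absolute.*

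**Proof.** Let $\eta=10^{-7}(\ln n)^{-3}$. We verify the hypothesis of Lemma 4.1 with $2/\eta$ in place of $s$, which gives the theorem.

Fix $\ell$ and rescale so that $\ell=1$. By Fact 2.1 there is a map $\varphi$ from $V$ to a Euclidean space with

$$2^{1-p}\,d(x,y)^p\le\|\varphi(x)-\varphi(y)\|^2\le d(x,y)^p. \tag{4}$$

Let $H(x)=\sum_{y\in V}e^{-\|\varphi(x)-\varphi(y)\|}$. For an arc $(t,h)$ of length in $(1-\eta,1]$, mark the tail if $H(h)\ge H(t)$, and mark the head otherwise. Since we may reverse the tour, it suffices to show that fewer than $1/\eta$ arcs have marked tails within $\eta$ of a city $x$.

Suppose instead that there are $s\ge1/\eta$ such arcs $(t_i,h_i)$. Let $a_i=\varphi(h_i)-\varphi(x)$. By (3) and (4),

$$\tfrac13\le\|a_i\|^2\le1+3\eta,\qquad\|a_i-a_j\|^2\ge2(1-2\eta)^p\ge2-8\eta\quad(i\ne j).$$

Hence $\langle a_i,a_j\rangle\le7\eta$ for $i\ne j$.

Fix a city $y$. Let $b=\varphi(y)-\varphi(x)$ and $I=\{i:\langle a_i,b\rangle>1/12\}$. Then

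$$\frac{|I|^2}{144}\le\Big\|\sum_{i\in I}a_i\Big\|^2\|b\|^2\le\big(2|I|+7\eta|I|^2\big)\|b\|^2\le9\eta s\,|I|\,\|b\|^2,$$

so $|I|/s\le1296\,\eta\|b\|^2$.

For $i\notin I$ we have $\|b-a_i\|^2-\|b\|^2\ge1/6$, and therefore $\|b-a_i\|-\|b\|\ge1/(12(1+\|b\|))$. For $i\in I$ we use only that $e^{\|b\|-\|b-a_i\|}\le e^{\|a_i\|}\le3$. Since $e^{-u}\le1-u/2$ on $[0,1]$,

$$\frac1s\sum_ie^{\|b\|-\|b-a_i\|}\le1-\frac1{24(1+\|b\|)}+4000\,\eta\|b\|^2. \tag{5}$$

Now draw $y$ with probability $e^{-\|b\|}/H(x)$. The expectation of the left side of (5) is the average of the ratios $H(h_i)/H(x)$. By (4) we have $\|\varphi(t_i)-\varphi(x)\|\le\sqrt\eta$, so

$$H(h_i)\ge H(t_i)\ge(1-\sqrt\eta)H(x).$$

For the right side, note that $H(x)\ge1$ and $u^2e^{-u/2}\le3$ for $u\ge0$. Each city with $\|b\|>2\ln n$ thus contributes at most $3/n$ to $E\|b\|^2$. Hence $E\|b\|^2\le4\ln^2n+3\le9\ln^2n$. By Jensen's inequality, $E[1/(1+\|b\|)]\ge1/(4\ln n)$.

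Taking expectations in (5), we obtain

$$\frac1{96\ln n}\le\sqrt\eta+36000\,\eta\ln^2n<\frac{0.004}{\ln n},$$

a contradiction. ∎

### 4.2 A Lower Bound Above the Threshold

**Theorem 4.5.** *Let $1\le p\le2$ and $D>2^{1-1/p}$. There is a $c>0$ such that, for infinitely many $n$, there exist*

- *a norm $N$ on $\mathbb R^m$, where $m=\Theta(\log n)$, satisfying $\|z\|_p\le N(z)\le D\|z\|_p$ for all $z$, and*
- *$n$ distinct points of $\mathbb R^m$ and a tour $T$ on them that is 2-optimal under $N$,*

*with $wt(T)\ge n^c\cdot\mathrm{opt}$. The constants depend only on $p$ and $D$.*

The ratio here is $2^{\Omega(m)}$. So the exponential dependence on dimension in the bound of [6] is unavoidable, even for norms within a factor $1+\varepsilon$ of $L_1$ or $\sqrt2+\varepsilon$ of $L_2$.

We need a code with exponentially many nearly disjoint words of nearly minimum weight. Codes with exponentially many words of exactly minimum weight were constructed in [2] from algebraic curves. Because we have some slack, a random code is enough. We again identify binary vectors with their supports.

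**Lemma 4.6.** *For every $0<\alpha\le1/3$ there is an integer $\Lambda$ with the following property. For all large $w$, and $K=\Lambda w$, there is a set $S\subset\mathbb F_2^K$ of vectors of weight $w$ such that*

1. *$|S|\ge2^w/64$;*
2. *$|A\cap A'|\le\alpha w$ for distinct $A,A'\in S$;*
3. *every nonzero vector in the span of $S$ has weight at least $(1-\alpha)w$.*

**Proof.** Choose $\Lambda$ with $\Lambda^\alpha\ge8e$. Let $B$ be the number of vectors of weight less than $(1-\alpha)w$. The usual binomial estimates give $B\le(2e\Lambda)^{(1-\alpha)w}$ and $\binom Kw\ge\Lambda^w$. Hence $\binom Kw\ge4^wB$.

Choose the integer $r$ with $4B\le2^r<8B$, and let $Z$ be the kernel of a uniformly random binary $r\times K$ matrix. Each nonzero vector lies in $Z$ with probability $2^{-r}$, and these events are pairwise independent. Let $S_0$ be the set of vectors of weight $w$ in $Z$. Its expected size is $\mu=\binom Kw2^{-r}\ge4^w/8$.

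Call two distinct vectors $A,A'$ of weight $w$ *close* if $|A\cap A'|>\alpha w$. A given $A$ is close to at most $2^wB$ vectors $A'$, since $A'$ is determined by $A'\cap A$ and $A'\setminus A$. The expected number of ordered close pairs in $S_0$ is therefore at most $\mu2^w/4$.

For large $w$, each of the following events has probability at most $1/4$.

- $Z$ contains a nonzero vector of weight less than $(1-\alpha)w$ (by the union bound).
- $|S_0|<\mu/2$ (by Chebyshev's inequality).
- $S_0$ contains more than $\mu2^w$ ordered close pairs (by Markov's inequality).

Fix an outcome in which none of them occurs. By Turán's theorem, $S_0$ has a subset $S$ without close pairs such that

$$|S|\ge\frac{(\mu/2)^2}{\mu/2+\mu2^w}\ge\frac{\mu}{8\cdot2^w}\ge\frac{2^w}{64}.\qquad\blacksquare$$

**Proof of Theorem 4.5.** Choose $0<\alpha\le1/3$ with $D_p(1-\alpha)^{-2}\le D$. Take $S$ from Lemma 4.6, let $C$ be its span, and let $m=K+1$. For $z\in\mathbb R^m$ and nonempty $U\subseteq\{1,\dots,K\}$, put

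$$\mathrm{av}_U(z)=\frac1{|U|}\sum_{i\in U}|z_i|.$$

Define the norm

$$N(z)=\max\Big\{(1-\alpha)\,w^{-1/p}\|z\|_p,\ \ \max_{U\in C\setminus\{0\}}\mathrm{av}_U(z),\ \ \max_{A\ne A'\in S}2\,\mathrm{av}_{A\oplus A'}(z)\Big\}. \tag{6}$$

Hölder's inequality gives $\mathrm{av}_U(z)\le|U|^{-1/p}\|z\|_p$. In (6) we have $|U|\ge(1-\alpha)w$ and $|A\oplus A'|\ge2(1-\alpha)w$. Hence

$$(1-\alpha)\,w^{-1/p}\|z\|_p\le N(z)\le\frac{2^{1-1/p}}{1-\alpha}\,w^{-1/p}\|z\|_p.$$

A constant multiple of $N$ therefore satisfies the inequalities in the theorem. Scaling affects neither 2-optimality nor the ratio, so we work with $N$ itself.

Consider the digraph on $C$ with arcs $(x,x\oplus A)$ for $x\in C$ and $A\in S$. It is connected, contains the reverse of each arc, and has $n=|C||S|$ arcs. Let $x_1,\dots,x_n$ be an Euler circuit. Regard each $x_i$ as a real 0–1 vector, and let $v_i=(x_i,i\varepsilon)\in\mathbb R^m$ for a small $\varepsilon>0$. These $n$ points are distinct. Let $T=(v_1,\dots,v_n,v_1)$.

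**Claim 4.7.** *If $\varepsilon$ is small enough and $x_i\oplus x_j\in S$, then $N(v_i-v_j)=1$.*

**Proof.** Let $z=v_i-v_j$ and $A_0=x_i\oplus x_j$. Among its first $K$ coordinates, $z$ is $\pm1$ on $A_0$ and 0 elsewhere. The first term of (6) tends to $1-\alpha$ as $\varepsilon\to0$. The second term is at most 1, with equality for $U=A_0$.

For the third term, consider distinct $A,A'\in S$. If $A_0$ is one of them, it contains exactly half of $A\oplus A'$, so $2\,\mathrm{av}_{A\oplus A'}(z)=1$. Otherwise $A_0$ contains at most $2\alpha w$ elements of $A\oplus A'$, so $2\,\mathrm{av}_{A\oplus A'}(z)\le2\alpha/(1-\alpha)\le1$. ∎

**Claim 4.8.** *$T$ is 2-optimal.*

**Proof.** By Claim 4.7, the right side of (1) equals 2. Two distinct arcs of $T$ come from distinct arcs of the digraph.

Suppose their tails come from the same word $x$. Then their heads come from $x\oplus A$ and $x\oplus A'$ with $A\ne A'$. By the third term of (6), the heads are at distance at least 2. The same argument applies if the heads come from the same word.

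In the remaining case, the tails come from distinct words of $C$, and so do the heads. By the second term of (6), both distances on the left side of (1) are at least 1. ∎

By Claim 4.7, $wt(T)=|C||S|$. To bound $\mathrm{opt}$, choose one city for each word of $C$. By Claim 4.7 again, the chosen cities can be joined by a tree of weight $|C|-1$. Every other city is within $n\varepsilon$ of a chosen one. For small $\varepsilon$ this gives a spanning tree of weight at most $|C|$, so

$$\frac{wt(T)}{\mathrm{opt}}\ge\frac{|S|}2\ge\frac{2^w}{128}.$$

Finally, $2^w/64\le n\le2^{2\Lambda w}$. Hence $m=\Theta(\log n)$, and the ratio is at least $n^{1/(4\Lambda)}$ for large $w$. This completes the proof of Theorem 4.5. ∎

## 5 Open Problems

- What is the true exponent of $\log n$ under $L_1$? It lies between $\log_34$ and 2. The incidence matrix of a projective plane of order $q$ has rank at least $q^{3/2}$ over any field [5], so substituting other planes in Section 3.2 cannot give an exponent above $4/3$.
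- Is the ratio of $k$-opt under $L_1$ at most $O(\log n)$, independently of the dimension, for some fixed $k$?
- How does the distortion threshold of Section 4 change when 2-opt is replaced by $k$-opt?
- For $2<p<\infty$, Theorem 4.3 gives a logarithmic ratio below distortion $2^{1/p}$. Is this the threshold for those $p$?
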